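\documentclass[reqno,12pt,letterpaper]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}
\renewcommand{\Re}{\operatorname{Re}}

\title[The free-endpoint linear-quadratic problem]
{Frequency criteria and undecidability for the free-endpoint linear-quadratic problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the infinite-horizon linear-quadratic problem has a finite optimal cost, for a controllable plant with a positive definite input weight, an indefinite state weight, and no terminal constraint. Over the real numbers this question is undecidable, already for one fixed single-input plant. Over the complex numbers, once unobservable modes are removed, it is answered by a strict form of Willems' right half-plane frequency inequality.
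\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
The subject of this paper is the linear-quadratic problem on an infinite horizon with no constraint on the final state. Its data are a controllable system and a supply rate,
\begin{equation}\label{eq:LQ}
\dot x=Ax+Bu,\qquad \sigma(x,u)=\langle Qx,x\rangle+|u|^2,
\end{equation}
where matrices and signals take values in $\KK=\RR$ or $\CC$, and $Q=Q^*$ may be indefinite. Any quadratic supply rate with a positive definite input weight has this form after a state feedback and a change of input coordinates. Set
\[
E(T)=\int_0^T\sigma(x(t),u(t))\,dt,\qquad
J(x^0)=\inf\Big\{\lim_{T\to\infty}E(T):x(0)=x^0\Big\}.
\]
As in \cite{Tre}, the infimum is over all locally square-integrable inputs for which the limit exists in $[-\infty,\infty]$. The problem is \emph{well posed} if $J(x^0)$ is finite for every $x^0$.

Under the extra constraint $x(t)\to0$, finiteness of the optimal cost is settled by the Kalman--Yakubovich--Popov (KYP) lemma: the Popov function
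\[
\Pi(\bar s,s)=I+B^*(\bar sI-A^*)^{-1}Q(sI-A)^{-1}B
\]
must be nonnegative on the imaginary axis. Willems \cite{Wil1} related the unconstrained problem to two stronger properties. One is dissipativity, namely that $E(T)\ge0$ for all $T$ whenever $x(0)=0$. The other is the inequality
\begin{equation}\label{eq:FDI}\tag{FDI$_+$}
\Pi(\bar s,s)\ge0\quad\text{for }\Re s\ge0,\ \det(sI-A)\ne0.
\end{equation}
Dissipativity implies \eqref{eq:FDI}, but the converse turned out to be false \cite{Wil2}. The gap between them was studied in \cite{Moy,Mol,TR}. Our starting point is the account given by Gannot \cite[\S2.3--2.4]{Gan}, where \eqref{eq:FDI} is also derived from Popov's hyperstability by testing with complex exponentials.

Dissipativity is sufficient for well-posedness, and Trentelman \cite{Tre} determined $J$ under that hypothesis; see \cite{VSB} for stabilizable systems. To our knowledge, no necessary and sufficient condition for well-posedness has been found. We show that for real systems no algorithmically checkable condition exists, whereas for complex systems \eqref{eq:FDI} is very nearly the answer.

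\subsection{Main results}

\begin{theo}\label{theo:real}
Let $\KK=\RR$. There is a controllable single-input pair $(A,B)$ with integer entries for which no algorithm decides, given a rational symmetric matrix $Q$, whether \eqref{eq:LQ} is well posed.
\end{theo}

The first-order theory of the real field is decidable. For this plant, therefore, well-posedness cannot be characterized by any finite combination of frequency inequalities, rank conditions, linear matrix inequalities and Riccati equations whose coefficients are rational functions of the data over $\mathbb Q$. The plant has a large order, which we have not tried to estimate.

Every instance produced in the proof satisfies one of two alternatives. Either some square-integrable input drives the integrand $\sigma(x(t),u(t))$ itself to $-\infty$, or $\limsup E(T)\ge0$ along every trajectory from the origin. Thus Theorem \ref{theo:real} remains true if the cost is defined as an upper limit or as a Lebesgue integral, or if only square-integrable inputs are allowed. A lower limit gives a different problem, which is well posed exactly when the system is dissipative: a motion from rest with $E(T)<0$ can be repeated with ever larger amplitudes.

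To describe the complex case, call $(x,u)$ a \emph{mode} at $s\in\CC$ if $sx=Ax+Bu$. Passing to the quotient by the unobservable subspace of $(A,Q)$ does not change the cost, so observability is no restriction.

\begin{theo}\label{theo:complex}
Let $\KK=\CC$, and suppose that $(A,B)$ is controllable and $(A,Q)$ is observable. Then \eqref{eq:LQ} is well posed if and only if
\begin{equation}\label{eq:strict}
\sigma(x,u)>0\quad\text{for every nonzero mode at every $s$ with }\Re s>0.
\end{equation}
\end{theo}

Away from the eigenvalues of $A$, condition \eqref{eq:strict} says that $\Pi(\bar s,s)>0$ in the open right half-plane. For observable real data it is sufficient, and it characterizes the well-posedness of two uncoupled copies of the problem. For a single copy even \eqref{eq:FDI} is not necessary; a second-order example is given in \S\ref{subsect:rest}. A similar contrast between the two fields is known for the Aizerman conjecture \cite{HP}.

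The mechanism behind Theorem \ref{theo:real} is the following. The plant is a bank of resonators at integer frequencies, so $E$ is approximately a trigonometric polynomial whose coefficients are quadratic expressions in slowly varying envelopes. A negative cost requires $E(T)<0$ at \emph{all} large times. When the mean of the polynomial is small, this forces each of its coefficients to be small. One scalar inequality thereby imposes a whole system of quadratic differential equations on the envelopes. One of these equations slows the envelopes down indefinitely, so that the approximation becomes exact, and the others simulate a Turing machine.

Undecidability is known for various switched and piecewise affine systems \cite{BT,BBKPT}, and for reachability in discrete-time linear systems with nonconvex input constraints \cite{FOPSW}. In \eqref{eq:LQ} the dynamics are linear and the input is unconstrained. Trigonometric polynomials were used in \cite{BDJB} to prove NP-hardness of a positivity problem for autonomous linear systems. The simulation in \S\ref{subsect:prelim} is assembled from known devices: tapes are coded by real numbers as in \cite{Moo}, two registers are updated alternately as in \cite{Bra}, integers are detected by periodic solutions as in \cite{Adl}, and Hooper's theorem \cite{Hoo} is used as in \cite{BBKPT}. The new step is the reduction of this simulation to a linear-quadratic problem.

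\subsection{Notation}
A trajectory \emph{from rest} has $x(0)=0$, and is extended by zero to $t<0$. We write $\partial=d/dt$. In \S\ref{sect:real}, the letter $C$ denotes an absolute constant, independent of the Turing machine, of the parameter $c$, and of the trajectory.

\section{The free-endpoint problem}

\subsection{Trajectories from rest}\label{subsect:rest}
Both theorems are proved by establishing one of the following alternatives.

\begin{lemm}\label{lemm:alternatives}
Let $(A,B)$ be controllable.
\begin{enumerate}\itemsep4pt
\item If $\limsup E(T)\ge0$ along every trajectory from rest, then \eqref{eq:LQ} is well posed.
\item If $\sigma(x(t),u(t))\to-\infty$ along some trajectory defined for large $t$, then $J=-\infty$ identically.
\end{enumerate}
\end{lemm}
\begin{proof}
Steering $x^0$ to the origin shows that $J(x^0)<\infty$. For (1), fix a motion from the origin to $x^0$, with cost $e$. Following it by any trajectory from $x^0$ shows that the latter has $\limsup E\ge-e$. For (2), steer $x^0$ onto the given trajectory.
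\end{proof}

As an example, take $\KK=\RR$ and
\[
\ddot z+z=u,\qquad\sigma=u^2-z\dot z.
\]
Here $\Pi(\bar s,s)=1-|s^2+1|^{-2}\Re s$, so \eqref{eq:FDI} fails near $s=i$. From rest, $E(T)=\|u\|^2_{L^2(0,T)}-z(T)^2/2$. If $E(T)<0$ for all large $T$, then $z$ eventually has a fixed sign, say positive. For large $T$ this gives
\[
\sqrt2\,\|u\|_{L^2(0,T)}<z(T)+z(T-\pi)=\int_0^\pi u(T-t)\sin t\,dt\le\sqrt{\pi/2}\,\|u\|_{L^2(0,T)},
\]
which is impossible. The problem is therefore well posed, although it is not dissipative.

\subsection{Proof of Theorem \ref{theo:complex}}
Write $w=(x,u)$ and $\sigma(w)=\langle Mw,w\rangle$. Suppose that \eqref{eq:strict} fails for a nonzero mode $w_1$ at $s$, where $a=\Re s>0$. If $\sigma(w_1)<0$, apply Lemma \ref{lemm:alternatives}(2) to $e^{st}w_1$.

Suppose instead that $\sigma(w_1)=0$. Observability gives $Mw_1\ne0$. The modes at the points $s-\varepsilon$ with $0<\varepsilon<a$ span the whole space. Indeed, if $(\xi,\eta)$ is orthogonal to them, then the rational function $\xi^*(\lambda I-A)^{-1}B+\eta^*$ vanishes identically, so $\eta=0$, and $\xi=0$ by controllability. Choose such a mode $w_2$ with $\langle Mw_1,w_2\rangle=-1$. Along the trajectory $e^{st}w_1+e^{(s-\varepsilon)t}w_2$,
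\[
\sigma=e^{(2a-\varepsilon)t}\big(-2+\sigma(w_2)e^{-\varepsilon t}\big)\to-\infty.
\]
This proves necessity.

For sufficiency we use the KYP lemma in the following form \cite[\S2.2]{Gan}. If $(A,B)$ is controllable and a Hermitian form $\sigma'$ is nonnegative on all modes at imaginary $s$, then there is $P=P^*$ with $2\Re\langle Px,Ax+Bu\rangle\le\sigma'(x,u)$ for all $(x,u)$.

Assume \eqref{eq:strict} and fix $a>0$. Nonzero modes satisfy $|x|/|u|\to0$ as $|s|\to\infty$, so by compactness there is $\varepsilon>0$ with $\sigma(w)\ge2\varepsilon|w|^2$ for all modes on the line $\Re s=a$. The KYP lemma for $(A-aI,B)$ yields $P$ such that
\[
\partial\langle Px,x\rangle-2a\langle Px,x\rangle\le\sigma(w)-2\varepsilon|w|^2
\]
along trajectories. Choose $\eta\in(0,a)$ with $2\eta\|P\|\le\varepsilon$. Let $\varphi$ be piecewise linear with $\varphi(0)=0$ and $|\dot\varphi-a|\le\eta$. Integrating the derivative of $e^{-2\varphi}\langle Px,x\rangle$ shows that
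\begin{equation}\label{eq:weighted}
\varepsilon\int_0^\infty e^{-2\varphi}|w|^2\,dt\le\int_0^\infty e^{-2\varphi}\sigma(w)\,dt=\int_0^\infty2\dot\varphi e^{-2\varphi}E\,dt
\end{equation}
for every trajectory from rest with $e^{-\varphi}w\in L^2$.

Now consider a trajectory from rest with $\beta=\sup E<\infty$. Then
\[
\int_0^T|u|^2\,dt\le\beta+\|Q\|\int_0^T|x|^2\,dt,
\]
so Gronwall's inequality shows that $a_0=\inf\{a>0:e^{-at}w\in L^2\}$ is finite. Suppose that $a_0>0$. Apply \eqref{eq:weighted} with $a=a_0$, taking $\dot\varphi=a_0-\eta$ on $[0,T]$ and $\dot\varphi=a_0+\eta$ afterwards. The right-hand side is at most $\beta$. Letting $T\to\infty$ gives $e^{-(a_0-\eta)t}w\in L^2$, a contradiction.

Hence $a_0=0$, and \eqref{eq:weighted} with $\varphi=at$ gives $\int_0^\infty2ae^{-2at}E\,dt\ge0$ for all $a>0$. Letting $a\to0$ shows that $\limsup E\ge0$, and Lemma \ref{lemm:alternatives}(1) applies.\qed

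\section{Real systems}\label{sect:real}

\subsection{Preliminaries}\label{subsect:prelim}
A configuration of a Turing machine consists of a state and two arbitrary infinite words, which record the tape to the left of the head and the tape from the head onwards. The machine is \emph{immortal} if it runs forever from some configuration. Since the space of configurations is compact, this holds as soon as there are runs of every finite length. Hooper \cite{Hoo} proved that immortality is undecidable.

We also use the theorem of Davis, Putnam, Robinson and Matiyasevich: every recursively enumerable set of integer vectors is a projection of the set of integer zeros of a polynomial with integer coefficients \cite{Mat}. It serves only to make the dimension independent of the machine.

\begin{prop}\label{prop:machine}
There are integers $d,N$, a set $\mathcal P\subset\{1,\dots,d\}^2$, and an algorithm with the following property. Given a Turing machine, it returns an integer $\Lambda\ge1$ and rational polynomials $F_1,\dots,F_N$ of degree at most two on $\RR^d$ such that the system
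\begin{equation}\label{eq:DAE}
F_k(\xi)=0\quad(1\le k\le N),\qquad\xi_i'=\xi_j\quad((i,j)\in\mathcal P)
\end{equation}
satisfies the following.
\begin{enumerate}\itemsep4pt
\item If the machine is immortal, then there is a solution on $[0,\infty)$ whose $C^{24}$ norm is at most $\Lambda$.
\item If there is a $C^1$ solution on an unbounded interval, then the machine is immortal.
\end{enumerate}
\end{prop}
\begin{proof}
Number the states, and let the alphabet be $\{0,\dots,b-1\}$. The maps $\iota_a(l)=(2a+l)/(2b)$ send $[0,1]$ onto disjoint closed subintervals of $[0,1]$. For a finite word $\mathbf a$, let $\iota_{\mathbf a}$ be the corresponding composition.

An infinite word is coded by the unique point lying in $\iota_{\mathbf a}[0,1]$ for all its prefixes $\mathbf a$. Conversely, any $l\in[0,1]$ is decoded by removing one map $\iota_a$ at a time, and padding with zeros if this becomes impossible. Both operations match $\iota_a$ with prefixing the letter $a$.

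The machine is described by finitely many rules
\[
(p,\,a_1\mathbf l,\,a_2\mathbf r)\mapsto(p',\,\mathbf a_3\mathbf l,\,\mathbf a_4\mathbf r),
\]
where $p,p'$ are states, $a_1,a_2$ are letters, and $\mathbf a_3,\mathbf a_4$ are words of length at most two. After multiplying the codes by $4b^2$, each rule takes the form
\begin{equation}\label{eq:rule}
(\nu_1,\ \nu_2+\nu_3l,\ \nu_4+\nu_5r)\mapsto(\nu_6,\ \nu_7+\nu_8l,\ \nu_9+\nu_{10}r),
\end{equation}
where $l,r\in[0,1]$ and $\nu$ lies in a finite set $\mathcal R\subset\ZZ^{10}$. Number the finite subsets of $\ZZ^{10}$ effectively, and let $\theta$ be the number of $\mathcal R$. There is a fixed integer polynomial $D$ such that $\nu\in\mathcal R$ if and only if $D(\theta,\nu,\tilde\nu)=0$ for some integer vector $\tilde\nu$.

For a real vector $e=(\nu,\tilde\nu,l,r,v_1,v_2)$, denote the two sides of \eqref{eq:rule} by $\src e$ and $\tgt e$, and put
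\[
F(e)=D(\theta,\nu,\tilde\nu)^2+(v_1^2-l+l^2)^2+(v_2^2-r+r^2)^2.
\]
Call $e$ a \emph{move} if $F(e)=0$ and $\nu,\tilde\nu$ are integral. A \emph{chain} is a sequence of moves with $\src e^k=\tgt e^{k-1}$. Runs are coded by chains, and chains decode to runs.

Consider the following equations for functions of a real variable $\vartheta$:
\begin{gather}
\alpha'=-\beta,\quad\beta'=\alpha,\quad\alpha^2+\beta^2=1,\quad h_+^2-h_-^2=\beta^{51},\label{eq:m1}\\
h_\pm e_\pm'=0,\quad h_\pm F(e_\pm)=0,\quad\src e_\pm-\tgt e_\mp=(1\mp\alpha)\lambda_\pm.\label{eq:m2}
\end{gather}
For each coordinate $g$ in the $(\nu,\tilde\nu)$ part of $e_\pm$, add two complex unknowns $z,\zeta$ and the equations
\begin{equation}\label{eq:m3}
h_\pm(z'-2igz)=0,\qquad z=1+\beta\zeta.
\end{equation}

Given a solution, translate so that $\alpha=\cos\vartheta$ and $\beta=\sin\vartheta$. Let $\pm$ be the sign of $(-1)^k$. Then $h_\pm\ne0$ on $(k\pi,(k+1)\pi)$, so on the closure of this interval $e_\pm$ is a constant $e^k$ with $F(e^k)=0$. In \eqref{eq:m3} we have $z=1$ at both endpoints, so $g\in\ZZ$. At $\vartheta=k\pi$, the last equation in \eqref{eq:m2} gives $\src e^k=\tgt e^{k-1}$. A solution on an unbounded interval thus yields arbitrarily long chains, and the machine is immortal.

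Conversely, let $(e^k)_{k\ge0}$ code an infinite run. For each rule, use one fixed witness $\tilde\nu$ found by search, so that the moves have a computable bound. Take $\alpha,\beta$ as above, and $h_\pm=\max(\pm\sin\vartheta,0)^{51/2}$. On $[k\pi-1,(k+1)\pi+1]$, with the same sign convention, set
\[
e_\pm=e^k,\qquad\zeta=(e^{2ig\vartheta}-1)/\sin\vartheta,
\]
the latter being a trigonometric polynomial. Interpolate $e_\pm$ and $\zeta$ across the remaining gaps with a fixed smooth cutoff, and put $z=1+\beta\zeta$. Define $\lambda_\pm$ by \eqref{eq:m2}. It is smooth, because $\src e_\pm-\tgt e_\mp$ vanishes within distance one of each zero of $1\mp\alpha$. This gives a solution on $[\pi,\infty)$ with a computable bound in $C^{25}$, which we translate to $[0,\infty)$.

Finally, separate real and imaginary parts. Introduce new unknowns for the derivatives occurring in \eqref{eq:m1}--\eqref{eq:m3}, and for successive products, until the system has the form \eqref{eq:DAE}. The machine enters only through the coefficient $\theta$, so $d,N,\mathcal P$ do not depend on it.
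\end{proof}

\subsection{The envelope equations}
Next we rewrite \eqref{eq:DAE} so that every unknown carries a frequency, every equation is homogeneous in frequency, and different equations have different frequencies. The unknowns are complex functions $y_n(t)$ with $y_{-n}=\bar y_n$. The first two equations are
\begin{equation}\label{eq:clock}
q_2(y)=y_1^2-y_{-1}y_3=0,\qquad q_6(y)=y_3\ddot y_3-\tfrac56\dot y_3^2=0.
\end{equation}

\begin{lemm}\label{lemm:envelope}
There are finite sets $\NN=-\NN\subset\ZZ\setminus\{0\}$ and $\Omega\subset\ZZ_{>0}$, and integers $d_\omega\in\{0,2,3\}$ for $\omega\in\Omega$, with the following property. From a Turing machine one can compute expressions $q_\omega(y)$, each a combination of products
\[
y_n^{(a)}y_{n'}^{(b)},\qquad n,n'\in\NN,\quad n+n'=\omega,\quad a+b=d_\omega,
\]
with rational coefficients of modulus at most one. They include \eqref{eq:clock}, and in all the others $a,b\ge1$. Moreover, the following hold.
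\begin{enumerate}\itemsep4pt
\item If the machine is immortal, then the equations $q_\omega(Y)=0$ have a real solution $Y_n=Y_{-n}$ on $[1,\infty)$ with $Y_1=t^6/6$ and
\[
|Y_n^{(j)}|\le C\Lambda t^{6-j},\qquad0\le j\le24.
\]
\item Suppose the equations have a $C^2$ solution on an interval $(t_0,0)$, with $Y_3$ a nonzero multiple of $(t-t_0)^6$ and $Y_1\not\equiv0$. Then the machine is immortal.
\end{enumerate}
\end{lemm}
\begin{proof}
Put $\xi_0=1$ and $X_i=\rho\,\xi_i(\log\rho)$, where $\rho(t)>0$ and $\dot\rho>0$. Then \eqref{eq:DAE} is equivalent to the homogenized equations $\rho^2F_k(X/\rho)=0$ together with
\[
X_0\dot X_i-X_i\dot X_0-X_j\dot X_0=0,\qquad(i,j)\in\mathcal P.
\]
After division by a constant, each of these equations has the form
\begin{equation}\label{eq:homogeneous}
\sum_{i,j=0}^dg_{ij}X_iX_j^{(b)}=0,\qquad b\in\{0,1\},\quad|g_{ij}|\le1.
\end{equation}
Assign to them the frequencies $\omega=12,16,20,\dots$, and write $Z_n=\dot y_n$.

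For each such $\omega$ and every pair $(i,j)$, choose even integers $p_{ij},p_{ij}'$ with sum $\omega$. Give $\pm p_{ij}$ the label $i$ and $\pm p_{ij}'$ the label $j$. Choose one more even pair $p_*,p_*'$ with sum $8$, and give $\pm p_*,\pm p_*'$ the label $0$. By taking successive pairs sufficiently large, we arrange that the chosen integers have distinct nonzero absolute values. Set
\begin{equation}\label{eq:data}
q_\omega=\sum_{i,j}g_{ij}Z_{p_{ij}}Z_{p_{ij}'}^{(b)},\qquad q_8=Z_{p_*}Z_{p_*'}-Z_3Z_5.
\end{equation}
To each pair $p\ne p'$ of integers with the same label, assign its own odd frequency $\omega>0$, and set
\begin{equation}\label{eq:copy}
q_\omega=Z_pZ_{\omega-p}-Z_{p'}Z_{\omega-p'}.
\end{equation}
Let $L\ge7$ be odd and larger in modulus than all odd indices used so far. The remaining expressions are
\begin{equation}\label{eq:units}
\begin{aligned}
q_4&=Z_1Z_3-Z_{-1}Z_5,\\
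q_{2n}&=Z_n^2-Z_{n-2}Z_{n+2},\qquad n=5,7,\dots,L-2.
\end{aligned}
\end{equation}
No frequency has been assigned twice. The set $\NN$ consists of the labelled even integers and the odd integers in $[-L,L]$.

For (1), take $\rho=t^5$ and the solution $\xi$ from Proposition \ref{prop:machine}(1). Let $Y_n=t^6/6$ for odd $n$, and $Y_p=\int_1^tX_i$ when $p$ has label $i$. All equations and bounds follow by substitution.

For (2), the equation $q_2=0$ gives $|Y_1|\in\{0,|Y_3|\}$, so $|Y_1|=|Y_3|$ by continuity. If $Y_1=\kappa|Y_3|$, then $Y_3=\kappa^3|Y_3|$. Thus $\kappa$ is a constant of modulus one. Let $\rho=\partial|Y_3|$, which is a positive multiple of $(t-t_0)^5$. By \eqref{eq:units} and conjugation, $Z_n=\rho\kappa^n$ for all odd $n\in\NN$.

For even $p$, write $Z_p=\rho\kappa^p\eta_p$. By \eqref{eq:copy}, the function $\eta_p$ depends only on the label $i$ of $p$; call it $\xi_i$. It is real, since $\eta_p=\eta_{-p}=\bar\eta_p$. From $q_8=0$ we get $\xi_0^2=1$, and after a common change of sign $\xi_0=1$. Now \eqref{eq:data} says that $X=\rho\xi$ solves \eqref{eq:homogeneous}. As a function of $\log\rho$, the vector $\xi$ therefore solves \eqref{eq:DAE} on an interval unbounded below. Apply Proposition \ref{prop:machine}(2).
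\end{proof}

\subsection{The linear-quadratic problem}
The plant has one real input $u$ and states $x_{n,j}=\bar x_{-n,j}\in\CC$, where $n\in\NN$ and $0\le j\le11$. Its equations are
\begin{equation}\label{eq:plant}
\dot x_{n,j}=in\,x_{n,j}+x_{n,j+1},\qquad x_{n,12}=u.
\end{equation}
In real and imaginary parts this is a pair $(A,B)$ with integer entries, independent of the machine. It is controllable, because its complexification consists of Jordan blocks with distinct eigenvalues, each driven through its last coordinate. The envelopes $y_n=e^{-int}x_{n,0}$ satisfy
\[
y_n^{(j)}=e^{-int}x_{n,j},\qquad y_n^{(12)}=e^{-int}u.
\]

Let $\delta\in(0,1]$ be a small rational absolute constant, fixed in Lemma \ref{lemm:derivatives}. Let $c=c_0\Lambda^2$, where the integer $c_0$ is a sufficiently large absolute constant. Define
\begin{equation}\label{eq:W}
W=\sum_{n\in\NN}|y_n^{(5)}|^2-c\,\partial^{10}|y_1|^2+\delta\sum_{\omega\in\Omega}\partial^{10-d_\omega}\Re\big(e^{i\omega t}q_\omega(y)\big).
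\end{equation}
When the derivatives are expanded, $W$ is a combination of the products
\[
e^{i(n+n')t}y_n^{(a)}y_{n'}^{(b)}=x_{n,a}x_{n',b},\qquad a,b\le10.
\]
Hence $W$ and $\dot W$ are both time-independent rational quadratic forms in the state alone. We define $Q$ by $\langle Qx,x\rangle=c^{-100}\dot W$, so $Q$ is computable from the machine. Along a trajectory from rest,
\begin{equation}\label{eq:energy}
E(t)=U(t)+c^{-100}W(t),\qquad U(t)=\int_0^tu^2.
\end{equation}

\begin{lemm}\label{lemm:immortal}
If the machine is immortal, then $\sigma\to-\infty$ along a trajectory on $[1,\infty)$ with $u=O(t^{-6})$.
\end{lemm}
\begin{proof}
Take $Y$ from Lemma \ref{lemm:envelope}(1), and let $u=\sum_ne^{int}Y_n^{(12)}$, which is real. We seek a trajectory of the form $y_n=Y_n+r_n$, where
\[
r_n^{(12)}=\sum_{n'\ne n}e^{i(n'-n)t}Y_{n'}^{(12)}.
\]
Suppose that $\nu\ne0$ and $g^{(j)}=O(t^{-6-j})$ for $j\le k$. Then $e^{i\nu t}g$ has the antiderivative $e^{i\nu t}g_1$, where
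\[
g_1(t)=\frac1{i\nu}\Big(g(t)+\int_0^\infty e^{i\nu h}\dot g(t+h)\,dh\Big),
\]
and $g_1$ obeys the same bounds for $j\le k-1$. Twelve applications produce $r_n=\bar r_{-n}$ with $r_n^{(j)}=O(t^{-6})$ for $0\le j\le12$.

Replacing $y$ by $Y$ therefore changes $\dot W$ by $O(1)$. The last sum in \eqref{eq:W} vanishes identically for $Y$, so
\[
\dot W\le C\Lambda^2t-c\,\frac{12!}{36}\,t+O(1).
\]
This tends to $-\infty$ if $c_0$ is large enough.
\end{proof}

\subsection{A priori estimates}\label{subsect:estimates}
Throughout this subsection, fix a trajectory from rest with $\limsup E<0$. By \eqref{eq:energy},
\begin{equation}\label{eq:negative}
\limsup_{t\to\infty}W(t)<0,\qquad c^{100}U(t)\le-W(t)\quad\text{for large }t.
\end{equation}
The meaning of ``large'' may depend on the trajectory and the machine. Put
\[
\mu(T)=\max_{t\le T}\max\big(|y_1(t)|,|y_3(t)|\big).
\]
Only $y_{\pm1}$ and $y_{\pm3}$ occur undifferentiated in $W$.

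\begin{lemm}\label{lemm:derivatives}
For all large $T$,
\begin{equation}\label{eq:derivatives}
|y^{(j)}(t)|\le Cc^{1/2}\mu(T)(T-t)^{-j},\qquad t<T,\quad1\le j\le4.
\end{equation}
Furthermore, $\mu(T)\to\infty$.
\end{lemm}
\begin{proof}
Let $\tau>0$ and $r=T-t$. Define
\[
w=\frac{r^{10}}{(r+\tau)^2},\qquad\|f\|_j^2=\int_{-\infty}^T\frac{r^{2j}}{(r+\tau)^2}|f^{(j)}|^2\,dt.
\]
Choose $t_1$ such that $\int_0^{t_1}W<0$ and $W\le0$ on $[t_1,\infty)$. Since $|\dot w|\le10w/r$, the ratio $w(t)/w(0)$ tends to one as $T\to\infty$, uniformly for $t\in[0,t_1]$ and $\tau>0$. Hence $\int_{-\infty}^TwW\,dt\le0$ for all large $T$ and all $\tau>0$.

In this inequality, move the outer derivatives in \eqref{eq:W} onto $w$. There are no boundary terms, and $|w^{(k)}|\le Cr^{10-k}(r+\tau)^{-2}$ for $k\le10$. Since $\|y_n\|_0^2\le\mu(T)^2/\tau$ for $n=1,3$, Cauchy--Schwarz gives
\[
\|y\|_5^2\le Cc\,\mu(T)^2/\tau+C\delta\big(\|y\|_1^2+\|y\|_2^2\big),
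\]
with $C$ independent of $\delta$.

For $j\ge1$, the $r$-derivative of $r^{2j+1}(r+\tau)^{-2}$ is at least $r^{2j}(r+\tau)^{-2}$. Integration by parts therefore gives the Hardy inequality $\|y\|_j\le2\|y\|_{j+1}$. We now fix $\delta$ so small that the last term above can be absorbed, and obtain
\[
\|y\|_j^2\le Cc\,\mu(T)^2/\tau,\qquad1\le j\le5.
\]
In particular $\int_{T-2\tau}^{T-\tau}|y^{(j)}|^2\le Cc\,\mu(T)^2\tau^{1-2j}$. Sobolev's inequality on this interval proves \eqref{eq:derivatives} at $t=T-\tau$.

If $\mu$ were bounded, letting $T\to\infty$ in \eqref{eq:derivatives} would give $\dot y=0$ identically. Then $y=0$, contrary to \eqref{eq:negative}.
\end{proof}

The next lemma shows that the envelopes cannot grow on the time scale of the carriers $e^{int}$. This is the purpose of the factor $c^{100}$.

\begin{lemm}\label{lemm:slow}
For all large $T$, we have $\mu(T+2c^3)\le C\mu(T)$.
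\end{lemm}
\begin{proof}
Let $t$ be large and $\tau\ge1$. On $[t-2\tau,t]$, write $\dot y_n$ as its Taylor polynomial of degree ten at $t-2\tau$ plus a remainder. Since $|y_n^{(12)}|=|u|$, the $j$th derivative of the remainder is bounded by $C\tau^{11-j}U(t)^{1/2}$ for $j\le10$. On the left half of the interval, $|\dot y|\le Cc^{1/2}\mu(t)/\tau$ by \eqref{eq:derivatives}. Equivalence of norms on polynomials of degree at most ten now gives
\begin{equation}\label{eq:taylor}
\tau^j|y^{(j+1)}(t)|\le C\big(c^{1/2}\mu(t)/\tau+\tau^{11}U(t)^{1/2}\big),\qquad0\le j\le10.
\end{equation}
With $\tau=1$, this and \eqref{eq:negative} imply $c^{100}U\le Cc(c\mu^2+U)$. Thus $U\le Cc^{-98}\mu^2$ if $c_0$ is large. With $\tau=c^4$ and $j=0$, \eqref{eq:taylor} then yields $|\dot y|\le Cc^{-3}\mu$. Hence $\dot\mu\le Cc^{-3}\mu$ almost everywhere for large $t$.
\end{proof}

We can now separate the frequencies in the single inequality $W\le0$.

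\begin{lemm}\label{lemm:separate}
There is $t_*$ such that for all $\omega\in\Omega$,
\[
|q_\omega(y)(t)|\le Cc^2\mu(T)^2(T-t+c^3)^{-d_\omega-1},\qquad t_*\le t\le T.
\]
\end{lemm}
\begin{proof}
Let $\chi_0$ be the convolution of a nonnegative smooth bump with four copies of the indicator function of $[0,2\pi]$, normalized to have integral one. Its Fourier transform vanishes to fourth order at the nonzero integers. Fix a large time $t_1\le T$, and put $\chi=\chi_0(\,\cdot-t_1)$ and $\tau=T-t_1+c^3$.

Apply \eqref{eq:derivatives} with $T+2c^3$ in place of $T$, and use Lemma \ref{lemm:slow}. On the support of $\chi$ we obtain
\begin{equation}\label{eq:qbounds}
\begin{aligned}
\big|\partial^4|y_1|^2\big|&\le Cc\,\mu(T)^2\tau^{-4},\\
|\partial^jq_{\omega'}|&\le Cc\,\mu(T)^2\tau^{-d_{\omega'}-j},\qquad d_{\omega'}+j\le4,
\end{aligned}
\end{equation}
for every $\omega'\in\Omega$.

Let $|\zeta|=1$, and integrate $W\le0$ against the nonnegative function
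\[
\chi(t)\big(1+\Re(\zeta e^{-i\omega t})\big).
\]
The first sum in \eqref{eq:W} is nonnegative and can be dropped. After six integrations by parts, the second term contributes at most $Cc^2\mu(T)^2\tau^{-4}$ in modulus.

The last sum produces real parts of multiples of the integrals
\[
\int\chi^{(j)}e^{i\nu t}q_{\omega'}\,dt,\qquad\nu\in\{\omega',\ \omega'+\omega,\ \omega'-\omega\}.
\]
If $\nu\ne0$, we may subtract from $q_{\omega'}$ its Taylor polynomial of degree $3-d_{\omega'}$ at $t_1$ without changing the integral. By \eqref{eq:qbounds}, the integral is then at most $Cc\,\mu(T)^2\tau^{-4}$ in modulus. The case $\nu=0$ arises only for $\omega'=\omega$. With $k=10-d_\omega$, these terms add up to
\[
\frac\delta2\Re\Big(\zeta\int\chi\,(i\omega+\partial)^kq_\omega\,dt\Big)=\frac\delta2\Re\big(\zeta(i\omega)^kq_\omega(t_1)\big)+O\big(\sup|\partial q_\omega|\big),
\]
where the supremum is over the support of $\chi$. Choose $\zeta$ so that the first term on the right equals $\delta\omega^k|q_\omega(t_1)|/2$. Since $d_\omega+1\le4$ and $\tau\ge1$, the lemma follows from \eqref{eq:qbounds}.
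\end{proof}

A fixed error in the envelope equations could allow a mortal machine to imitate an immortal one. We therefore need the time scale to tend to infinity, and this is forced by \eqref{eq:clock}. Let $T_k$ be the first time at which $\mu=2^{6k}$, and put
\[
\phi_k=(2^{-6k}y_3)^{1/6}.
\]
The modulus $|\phi_k|$ is defined everywhere, and on any interval where $y_3\ne0$ we choose a continuous branch.

\begin{lemm}\label{lemm:scales}
For large $k$ there is a last time $T_k-\ell_k<T_k$ at which $|\phi_k|=1/8$. Furthermore, $|\phi_k|\ge1/8$ on $[T_k-\ell_k,T_k]$, and
\[
|\phi_k(T_k-\ell_k/4)|\ge1/2,\qquad\ell_k\to\infty.
\]
\end{lemm}
\begin{proof}
Let $\varepsilon=1/200$. At time $T_k$, one of $|y_1|,|y_3|$ equals $2^{6k}$. Since $|y_1|(|y_1|-|y_3|)\le|q_2|\le Cc^{-1}2^{12k}$ there, a large $c_0$ ensures that
\[
1-\varepsilon\le|\phi_k(T_k)|\le1.
\]
As $y_3(0)=0$, this proves the first two assertions.

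Consider any interval in $(-\infty,T_k]$ on which $|\phi_k|\ge1/16$. For large $k$ it lies in $[t_*,T_k]$. On it, Lemma \ref{lemm:separate} gives
\[
|\ddot\phi_k|=\tfrac16\,2^{-12k}|\phi_k|^{-11}|q_6|\le Cc^2(T_k-t+c^3)^{-3}.
\]
Thus $\int(T_k-t)|\ddot\phi_k|\,dt\le C/c\le\varepsilon$. By Taylor's formula at the left endpoint, $\phi_k$ is within $\varepsilon$ of a complex affine function on the whole interval. Applied to $[T_k-\ell_k,T_k]$, this shows that
\[
|\phi_k(T_k-\ell_k/4)|\ge\tfrac34(1-2\varepsilon)-\tfrac14(\tfrac18+\varepsilon)-\varepsilon\ge\tfrac12.
\]

Since $|\phi_k|=|\phi_{k-1}|/2$, we have $|\phi_k|=1/16$ at $t'=T_{k-1}-\ell_{k-1}$. Also $|\phi_k|\ge1/16$ on $[t',T_{k-1}]$, and $(1-\varepsilon)/2\le|\phi_k(T_{k-1})|\le1/2$. Suppose that $|\phi_k|$ first returned to $1/16$ at a time $t''\in(T_{k-1},T_k]$. The modulus of an affine function is convex, so the approximation on $[t',t'']$ would give $|\phi_k(T_{k-1})|\le1/16+2\varepsilon$, which is false.

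A single affine function, with slope $\gamma$ say, therefore approximates $\phi_k$ on $[t',T_k]$. This interval contains $T_k-\ell_k$. Comparing values at the endpoints of the two subintervals gives
\[
|\gamma|\ell_{k-1}\le\tfrac12+\tfrac1{16}+2\varepsilon,\qquad|\gamma|\ell_k\ge1-\tfrac18-3\varepsilon.
\]
Hence $\ell_k\ge\frac32\ell_{k-1}$ for all large $k$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:real}}
We show that the problem defined by \eqref{eq:plant} and \eqref{eq:W} is well posed if and only if the machine is mortal. The theorem then follows from Hooper's theorem. If the machine is immortal, then $J=-\infty$ by Lemmas \ref{lemm:immortal} and \ref{lemm:alternatives}(2). By Lemma \ref{lemm:alternatives}(1), it remains to prove that a trajectory from rest with $\limsup E<0$ forces immortality.

Given such a trajectory, use the notation of \S\ref{subsect:estimates} and rescale:
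\[
Y^{[k]}(t)=2^{-6k}y(T_k+\ell_kt),\qquad t<0.
\]
For $n\notin\{\pm1,\pm3\}$, subtract from $Y_n^{[k]}$ its value at $t=-1$. This does not affect any $q_\omega$. We have $|Y_1^{[k]}|,|Y_3^{[k]}|\le1$, and \eqref{eq:derivatives} gives
\[
|\partial^jY^{[k]}|\le Cc^{1/2}|t|^{-j},\qquad1\le j\le4.
\]
A subsequence therefore converges to some $Y$ in $C^3$ on compact subsets of $(-\infty,0)$. By Lemma \ref{lemm:scales}, $Y_3$ is nonconstant and nowhere zero on $[-1,0)$. Let $(t_0,0)$ be the component of $\{Y_3\ne0\}$ containing this interval.

At the original times corresponding to a compact subset of $(t_0,0)$, the values $|y_3|$ tend to infinity uniformly with $k$. These times therefore tend to infinity, so Lemma \ref{lemm:separate} and the inequality $W\le0$ eventually apply to them. The lemma gives
\[
|q_\omega(Y^{[k]})(t)|\le Cc^2\ell_k^{-1}|t|^{-d_\omega-1}\to0.
\]
Thus $Y$ solves all the envelope equations on $(t_0,0)$. The equation $q_6=0$ says that $Y_3^{1/6}$ is affine there. Since $Y_3$ is bounded and nonconstant, $t_0$ is finite. Then $Y_3(t_0)=0$, and $Y_3$ is a nonzero multiple of $(t-t_0)^6$.

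It remains to check that $Y_1\not\equiv0$. Let $\chi\in C_c^\infty(t_0,0)$ be nonnegative and not identically zero, and integrate $W\le0$ against $\chi((t-T_k)/\ell_k)$. Every term of \eqref{eq:W} contains ten derivatives in total, so integrating by parts and rescaling gives
\[
\int\chi\,|\partial^5Y_3^{[k]}|^2\le c\int\chi^{(10)}|Y_1^{[k]}|^2+\delta\sum_\omega\int|\chi^{(10-d_\omega)}|\,|q_\omega(Y^{[k]})|.
\]
If $Y_1$ vanished on $(t_0,0)$, the right-hand side would tend to zero. Then $\partial^5Y_3=0$ on $\{\chi>0\}$, which is false. Lemma \ref{lemm:envelope}(2) now applies, and the machine is immortal.\qed

\begin{thebibliography}{FOPSW}

\bibitem[Adl]{Adl}
A.~Adler.
\newblock Some recursively unsolvable problems in analysis.
\newblock {\em Proc. Amer. Math. Soc.}, 22:523--526, 1969.

\bibitem[BBKPT]{BBKPT}
V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis.
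\newblock Deciding stability and mortality of piecewise affine dynamical systems.
\newblock {\em Theoret. Comput. Sci.}, 255:687--696, 2001.

\bibitem[BDJB]{BDJB}
P.~C. Bell, J.-C. Delvenne, R.~M. Jungers, and V.~D. Blondel.
\newblock The continuous {S}kolem--{P}isot problem.
\newblock {\em Theoret. Comput. Sci.}, 411:3625--3634, 2010.

\bibitem[Bra]{Bra}
M.~S. Branicky.
\newblock Universal computation and other capabilities of hybrid and continuous dynamical systems.
\newblock {\em Theoret. Comput. Sci.}, 138:67--100, 1995.

\bibitem[BT]{BT}
V.~D. Blondel and J.~N. Tsitsiklis.
\newblock A survey of computational complexity results in systems and control.
\newblock {\em Automatica}, 36:1249--1274, 2000.

\bibitem[FOPSW]{FOPSW}
N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell.
\newblock On the decidability of reachability in linear time-invariant systems.
\newblock In {\em Hybrid Systems: Computation and Control}. ACM, 2019.

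\bibitem[Gan]{Gan}
O.~Gannot.
\newblock Frequency criteria for exponential stability.
\newblock arXiv:1910.10855, 2019.

\bibitem[Hoo]{Hoo}
P.~K. Hooper.
\newblock The undecidability of the {T}uring machine immortality problem.
\newblock {\em J. Symbolic Logic}, 31:219--234, 1966.

\bibitem[HP]{HP}
D.~Hinrichsen and A.~J. Pritchard.
\newblock Destabilization by output feedback.
\newblock {\em Differential Integral Equations}, 5:357--386, 1992.

\bibitem[Mat]{Mat}
Yu.~V. Matiyasevich.
\newblock {\em Hilbert's Tenth Problem}.
\newblock MIT Press, 1993.

\bibitem[Mol]{Mol}
B.~Molinari.
\newblock Conditions for nonpositive solutions of the linear matrix inequality.
\newblock {\em IEEE Trans. Automat. Control}, 20:804--806, 1975.

\bibitem[Moo]{Moo}
C.~Moore.
\newblock Unpredictability and undecidability in dynamical systems.
\newblock {\em Phys. Rev. Lett.}, 64:2354--2357, 1990.

\bibitem[Moy]{Moy}
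P.~Moylan.
\newblock On a frequency-domain condition in linear optimal control theory.
\newblock {\em IEEE Trans. Automat. Control}, 20:806, 1975.

\bibitem[TR]{TR}
H.~L. Trentelman and P.~Rapisarda.
\newblock Pick matrix conditions for sign-definite solutions of the algebraic {R}iccati equation.
\newblock {\em SIAM J. Control Optim.}, 40:969--991, 2001.

\bibitem[Tre]{Tre}
H.~L. Trentelman.
\newblock The regular free-endpoint linear quadratic problem with indefinite cost.
\newblock {\em SIAM J. Control Optim.}, 27:27--42, 1989.

\bibitem[VSB]{VSB}
M.~Vukosavljev, A.~P. Schoellig, and M.~E. Broucke.
\newblock The regular indefinite linear quadratic optimal control problem: stabilizable case.
\newblock {\em SIAM J. Control Optim.}, 56:496--516, 2018.

\bibitem[Wil1]{Wil1}
J.~C. Willems.
\newblock Least squares stationary optimal control and the algebraic {R}iccati equation.
\newblock {\em IEEE Trans. Automat. Control}, 16:621--634, 1971.

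\bibitem[Wil2]{Wil2}
J.~C. Willems.
\newblock On the existence of a nonpositive solution to the {R}iccati equation.
\newblock {\em IEEE Trans. Automat. Control}, 19:592--593, 1974.

\end{thebibliography}

\end{document}
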